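\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumerate}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\Pat}{\mathcal{P}}
\newcommand{\Qat}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\Min}{\mathcal{M}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Oh}{\widehat{O}}
\newcommand{\RACO}{R_{\text{ACO}}}
\newcommand{\RNCO}{R_{\text{NCO}}}

\begin{document}

\title{Communication for Omniscience in Randomized Almost-Linear Time for Local Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In communication for omniscience (CO), $n$ users broadcast functions of their correlated observations until each of them knows the whole source. Ding, Sadeghi and Rakotoarivelo compute the minimum sum-rate and the principal sequence of partitions (PSP) at the cost of $n$ submodular function minimizations (SFM). We remove the factor $n$, up to subpolynomial and logarithmic terms, when the entropy is given as a sum of integer-valued submodular terms that each involve a bounded number of users. For terms on at most $k$ users, of total size $p$ and total magnitude $U$, a zero-error algorithm returns the PSP, the minimum sum-rate and an optimal rate vector in expected time $k^{O(1)}p^{1+o(1)}\log^{O(1)}U$. The terms are otherwise arbitrary; the case $k=2$ is the recently solved graph case. For uncoded packets, each held by at most $k$ users, the dependence on $k$ is linear. We also show that some restriction is needed: for unrestricted linear sources accessed only through SFM, the calls must have total size $\Omega(n^2)$.
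\end{abstract}

\section{Introduction}

Consider a set $V$ of $n$ users, each of whom sees one part of a discrete memoryless source. In \emph{communication for omniscience} (CO), introduced by Csisz\'ar and Narayan \cite{CN}, the users talk over a public channel until everyone can reconstruct all parts. The basic question is the least total rate that suffices. The rates are real in the asymptotic model. They are integers in the non-asymptotic model, which includes coded cooperative data exchange (CCDE) \cite{CW,Milo}.

The answer is encoded in the \emph{principal sequence of partitions} (PSP) of the entropy function \cite{Nar,MMI,Ding18}. The same sequence gives the secret capacity \cite{MMI} and solves two hierarchical clustering problems \cite{MAC,InfoC}. The algorithms in \cite{Nar,MAC,Ding18} use $O(n^2)$ submodular function minimizations (SFM). The parametric (PAR) algorithm of Ding, Sadeghi and Rakotoarivelo \cite{DSR} uses one parametric minimization per user, and so runs in $O(n\cdot\mathrm{SFM}(n))$ time. Kolmogorov had obtained the analogous bound for graphs \cite{Kol}.

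For graphs, the remaining factor $n$ has recently been removed. With $m$ edges and polynomially bounded weights, Cen et al.\ computed the PSP in $nm^{1+o(1)}$ time \cite{Cen}, and Chandrasekaran and Sagar reduced this to $m^{1+o(1)}$ \cite{CS}. Shortly before, Fleischmann, Li, Saranurak and Wang had solved the related directed minimum cut problem in almost-linear time \cite{FLSW}. In CO, graphs describe the pairwise independent network (PIN) model \cite{PIN}, in which every independent component of the source is seen by two users.

This paper treats components seen by up to $k$ users, with any kind of dependence inside a component. The entropy is then a sum of small submodular terms. Already for $k=4$, submodular terms need not be expressible by graph cuts, even with auxiliary vertices \cite{ZCJ}. For fixed $k$, one minimization of such a sum takes almost-linear time \cite{Axi,Flow}. The best earlier bound that we know for its PSP still pays for $n$ of these minimizations.

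\subsection{Contributions}

Let $f$ be given as a sum of integer-valued submodular terms on at most $k$ users each. Let $p$ be $n$ plus the total size of their supports, and let $U$ bound the sum of their largest absolute values. We compute the PSP of $f$ exactly in expected time
\[
 k^{O(1)}\,p^{1+o(1)}\log^{O(1)}U
\]
(Theorem~\ref{thm:main}). For fixed $k$ and polynomially bounded $U$, this is almost linear in the input size. For an entropy function, the same time yields the minimum sum-rate in both models, with an optimal rate vector of least weighted cost. For uncoded packets, the factor $k^{O(1)}$ is just $k$.

The main step is a layering property (Theorem~\ref{thm:layer}). Like PAR, we solve one minimization per user. We show that, near a feasible rate vector, the users can be ordered so that these minimizations take place in regions of almost-linear total size. The order is computed from a digraph that approximates the slack of the rate constraints. The error of that approximation affects only the sizes of the regions, so the answers remain exact.

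Several ingredients come from earlier work. The digraph approximation and its use for SFM are from \cite{Dev,Axi}. The recursion that shrinks the regions is the shrink-wrapping method of Quanrud \cite{Qua}, who used it for approximate directed cuts; see also Mosenzon \cite{Mos}. Our order is built on directed expander hierarchies \cite{BBLST,FLL,JLSW}. The closest use of these is the low-congestion arborescence packing of Jiang, Long, Saranurak and Wang \cite{JLSW}, which also sends a flow into each component of the hierarchy.

The result has limits that PAR does not have. It is randomized and weakly polynomial, it needs the terms as input, and it returns a rate vector for one sum-rate at a time. It gives no improvement for unrestricted sources. For those, Theorem~\ref{thm:lower} shows that $\Omega(n)$ SFM calls are necessary when SFM is the only access to the source.

\subsection{Organization}

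Section~\ref{sec:model} gives the model and the known facts that we use. Section~\ref{sec:main} proves the layering property and derives the algorithm. Section~\ref{sec:related} applies it to related problems, and Section~\ref{sec:lower} proves the lower bound. The two flow constructions are in the appendices.

\section{System Model}\label{sec:model}

User $i\in V$ observes $\mathsf Z_i$, where $n=|V|\ge2$, and $H(X)$ is the joint entropy of the observations of $X\subseteq V$. We work with \emph{$k$-local} functions
\begin{equation}\label{eq:local}
 f(X)=\sum_{e\in E}f_e(X\cap V_e),\qquad 1\le |V_e|\le k,
\end{equation}
where each $f_e\colon2^{V_e}\to\mathbb Z$ is submodular and $f_e(\emptyset)=0$. The sets $V_e$ are given, and evaluating one term counts as one step. Put
\[
 \vol(X)=|X|+\sum_{e\in E}|X\cap V_e|,\qquad p=\vol(V),
\]
and let an integer $U\ge2$ with $\sum_e\max|f_e|\le U$ be given. We write $\Oh(t)$ for $t\,p^{o(1)}\log^{O(1)}U$. All numbers supplied to our subroutines have $O(\log(pU))$ bits.

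If the source consists of independent components and only the users in $V_e$ observe parts of component $e$, then $H$ is a sum as in \eqref{eq:local}. Its terms are integers, in units of field symbols, when the components are finite linear sources over a common field. Real values are treated in Corollary~\ref{cor:real}. We call $f$ \emph{hypergraphical} if each $f_e$ equals a constant $c_e\ge0$ on nonempty sets. This is CCDE with $c_e$ uncoded packets held by exactly the users in $V_e$.

\subsection{Minimum Sum-rate Problem}

Write $r(X)=\sum_{i\in X}r_i$. A rate vector $r$ is achievable if $r(X)\ge H(V)-H(V\setminus X)$ for all $X\subsetneq V$ \cite{CN}. The least value of $r(V)$ is denoted by $\RACO$ for real rates and by $\RNCO$ for integer rates. It is known \cite{MMI,Ding18} that
\begin{equation}\label{eq:raco}
 \RACO=\max_{|\Pat|>1}\sum_{C\in\Pat}\frac{H(V)-H(C)}{|\Pat|-1},
\end{equation}
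where $\Pat$ ranges over partitions of $V$, and that $\RNCO=\lceil\RACO\rceil$ for integer-valued $H$.

\subsection{Existing Results}\label{sec:existing}

\subsubsection{Preliminaries}
The characteristic vector of $X$ is $\chi_X$. We write $\Pat\preceq\Pat'$ if $\Pat$ refines $\Pat'$, and $f[\Pat]=\sum_{C\in\Pat}f(C)$. Every submodular function has a unique minimal minimizer.

A \emph{rooted digraph} $D$ has vertex set $V\cup\{s\}$, nonnegative arc capacities, and no arc into $s$. For $X\subseteq V$, let $d_D(X)$ be the capacity entering $X$. An integral maximum flow in a network with $m$ arcs and integer capacities at most $C$ can be found deterministically in $m^{1+o(1)}\log^{O(1)}C$ time \cite{Flow}.

\subsubsection{Dilworth Truncation and the PSP}
For nonempty $X$ let $f_\lambda(X)=f(X)-\lambda$. The Dilworth truncation $\hat f_\lambda(W)$ is the minimum of $f_\lambda[\Pat]$ over partitions $\Pat$ of $W$, and $\Qat_{\lambda,W}$ is the finest minimizer. The breakpoints of $\lambda\mapsto\hat f_\lambda(W)$ are the \emph{critical values} of $W$. They are nonnegative, and at every other $\lambda$ the minimizer is unique. As $\lambda$ grows, $\Qat_{\lambda,W}$ is refined from $\{W\}$ to the singletons \cite{Nar,MAC}. For $W=V$, this chain with its critical values is the PSP. We represent it by a dendrogram, which has $O(n)$ nodes.

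For an ordering $\phi_1,\dots,\phi_n$ of $V$, let $V_i=\{\phi_1,\dots,\phi_i\}$. Each block of $\Qat_{\lambda,V_{i-1}}$ lies in a block of $\Qat_{\lambda,V_i}$. With $\hat f_\lambda(\emptyset)=0$, the vector
\begin{equation}\label{eq:greedy}
 r_{\phi_i}=\hat f_\lambda(V_i)-\hat f_\lambda(V_{i-1})
\end{equation}
satisfies $r(X)\le f_\lambda(X)$ for all nonempty $X$. Now let $f=H$, and let $\lambda^{(1)}$ be the least critical value of $V$. Then $\RACO=H(V)-\lambda^{(1)}$. For $R\in\{\RACO,\RNCO\}$ and $\lambda=H(V)-R$, the vector \eqref{eq:greedy} is an optimal rate vector in the corresponding model. If the users are ordered by nondecreasing positive weights, it has the least weighted sum among the optimal vectors. These facts are in \cite{Ding18} and \cite[Secs.~II and III]{DSR}.

\subsubsection{Lexicographically Optimal Base}
Let $\psi$ be a nondecreasing submodular function on $2^S$ with $\psi(\emptyset)=0$. Fujishige \cite{Fuj} showed that there is a vector $\beta\ge0$ with $\beta(Y)\le\psi(Y)$ for all $Y$ and with the following property. For each $\theta$, the set $Y_\theta=\{v\colon\beta_v<\theta\}$ is the minimal minimizer of $\psi(Y)-\theta|Y|$, and $\beta(Y_\theta)=\psi(Y_\theta)$.

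\subsubsection{Minimization by Flows}
The next lemma follows the method of Axiotis et al.\ \cite{Axi}. Appendix~\ref{app:flow} proves the form that we need.

\begin{lemma}\label{lem:flow}
Let $g=f-y$, where $y\in\mathbb Z^V$.
\begin{enumerate}[(a)]
\item For $W\subseteq V$, the minimal minimizer of $g$ over the subsets of $W$ can be found in time $\Oh(k^{O(1)}\vol(W))$.
\item If $g\ge1$ on nonempty sets, then in time $\Oh(k^{O(1)}p)$ one can find a rooted digraph $D$ with at most $kp$ arcs such that $g\le d_D\le\rho g$, where $\rho=2k^2$.
\end{enumerate}
For hypergraphical $f$, the times are $\Oh(\vol(W))$ and $\Oh(kp)$, and $\rho=k$.
\end{lemma}

Below, $\mathcal T$ stands for $\Oh(k^{O(1)}p)$ in general and for $\Oh(kp)$ in the hypergraphical case. In both cases, minimizations over sets of total volume $\Oh(\rho p)$ take time $\mathcal T$.

\section{Layered Approach}\label{sec:main}

We first compute an optimal partition for one integer $\lambda\ge2$. Call $x\in\mathbb Z^V$ \emph{feasible} if $x(X)\le f_\lambda(X)$ for all nonempty $X$, and call $X$ \emph{tight} if equality holds. The algorithm repeatedly raises a feasible vector past some constraints and then repairs it. Bisection then gives all values of $\lambda$.

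\subsection{Observations}

For a submodular $g$, let $\Min(W,a)$ be the minimal minimizer of $g(X)-a(X)$ over $X\subseteq W$. We use two standard consequences of submodularity.

\begin{lemma}\label{lem:obs}
\begin{enumerate}[(a)]
\item If $W\subseteq W'$ and $a\le a'$, then $\Min(W,a)\subseteq\Min(W',a')$.
\item For feasible $x$, the union of two intersecting tight sets is tight. A partition of $V$ into tight sets minimizes $f_\lambda[\cdot]$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Call the two minimizers $X$ and $Y$. Then
\begin{multline*}
 (g-a)(X\cap Y)-(g-a)(X)\\
 \le(g-a')(Y)-(g-a')(X\cup Y)\le0.
\end{multline*}
Minimality of $X$ gives $X\subseteq Y$.

(b) The slacks of the union and the intersection are nonnegative, and their sum is at most zero. Every partition costs at least $x(V)$, and a partition into tight sets costs exactly $x(V)$.
\end{IEEEproof}

To \emph{merge} a family of sets means to replace intersecting members by their union until the members are disjoint. By (b), merging preserves tightness.

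\subsection{Layering Property}

The next lemma replaces a well-connected rooted digraph by an acyclic one. Its proof is in Appendix~\ref{app:dag}.

\begin{lemma}\label{lem:dag}
Let $D$ be a rooted digraph with $m$ arcs, and let $\mu>0$ be given with $d_D(X)\ge\mu$ for all nonempty $X\subseteq V$. There is an algorithm running in time $\Oh(m)$ that, with probability at least $1/2$, returns an integer $\delta\ge1$ and an acyclic rooted digraph $A$ with integer capacities such that
\[
 d_A(\{v\})=\delta,\qquad \frac{d_A(X)}{\delta}\le\zeta\,\frac{d_D(X)}{\mu}
\]
for all $v\in V$ and $X\subseteq V$. Here $\zeta=2^{O(\sqrt{\log n})}$ is an integer depending only on $n$.
\end{lemma}

\begin{theorem}[layering]\label{thm:layer}
Let $y\in\mathbb Z^V$, and suppose that $g=f-y$ is at least $\lambda/2$ on nonempty sets. Put $\gamma=4\zeta\rho$ and $J=\lceil\log_2p\rceil$. In expected time $\mathcal T$, one can split $V$ into possibly empty layers $T_0,\dots,T_J$ such that $|T_j|\le p/2^j$ and
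\begin{equation}\label{eq:layer}
 \vol(X)\le\gamma2^j\,\frac{g(X)}{\lambda}
\end{equation}
for all $X\subseteq W_j:=T_0\cup\dots\cup T_j$.
\end{theorem}
\begin{IEEEproof}
Take $D$ from Lemma~\ref{lem:flow}(b), and apply Lemma~\ref{lem:dag} with $\mu=\lambda/2$. Suppose that it succeeds.

Let $B_0=V$. For $1\le j\le J+1$, define $B_j$ as follows. Give each user $v$ exactly $\delta\vol(\{v\})$ tokens, and visit the users in reverse topological order of $A$. A user holding more than $2^j\delta$ tokens keeps them and joins $B_j$. Any other user passes all its tokens backwards along its incoming arcs, placing on each arc at most $2^j$ times its capacity. This is possible because $d_A(\{v\})=\delta$.

There are $\delta p$ tokens, so $|B_j|\le p/2^j$. In particular, $B_{J+1}$ is empty. If $X\cap B_j=\emptyset$, every token that starts in $X$ leaves it along an arc that enters $X$. Hence
\[
 \vol(X)\le2^j\frac{d_A(X)}{\delta}\le2^{j+1}\zeta\rho\,\frac{g(X)}{\lambda}.
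\]
Put $v$ in $T_j$ for the largest $j$ with $v\in B_j$. Then $T_j\subseteq B_j$ and $W_j\cap B_{j+1}=\emptyset$, which gives both bounds.

Finally, \eqref{eq:layer} can be tested by minimizing $\gamma2^jg-\lambda\vol$ over the subsets of $W_j$. We repeat the construction until all tests pass. The expected number of attempts is at most two.
\end{IEEEproof}

\begin{example}
Place users $1,\dots,n$ on a line, and let each adjacent pair share its own $\lambda$ bits. For $y_v=H(\{v\})-\lambda$, the ratio $g(X)/\lambda$ is the number of maximal intervals of $X$. Let $T_j$ consist of the odd multiples of $2^j$. Every interval in $W_j$ has fewer than $2^{j+1}$ users, so \eqref{eq:layer} holds with constant $6$. If the pairs form a large star instead, every set containing the centre has $g(X)=\lambda$. The centre must then be in one of the highest layers, which a random order does not ensure.
\end{example}

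\subsection{Layered Algorithm}

Algorithm~\ref{alg:repair} lowers a vector until it is feasible. It adjusts one coordinate at a time, as the saturation algorithm in \cite{Ding18,DSR} does, but it searches only a precomputed region for each user.

\begin{algorithm}[t]
\small
\caption{Repair$(y)$}\label{alg:repair}
Compute the layers of Theorem~\ref{thm:layer} for $g=f-y$\;
Compute $R_v=\Min(W_j,\lambda\chi_{\{v\}})$ for all $j$ and $v\in T_j$\;
$x:=y$; $W:=\emptyset$\;
\ForEach{user $v$, in nondecreasing order of layer}{
 $W:=W\cup\{v\}$\;
 Find the minimal minimizer $Z_v$ of $f-x-\lambda\chi_{\{v\}}$ over the subsets of $W\cap R_v$\;
 Add the minimum value, which is at most $0$, to $x_v$\;
}
\Return $x$ and the merged family $\ZZ$ of the nonempty $Z_v$\;
\end{algorithm}

\begin{lemma}\label{lem:repair}
Let $y$ be as in Theorem~\ref{thm:layer}. In expected time $\mathcal T$, Repair returns a feasible $x\le y$ and a family $\ZZ$ of disjoint tight sets that covers every $v$ with $x_v<y_v$.
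\end{lemma}
\begin{IEEEproof}
Consider the step for $v\in T_j$. Its objective is $g-a$ with $a=\lambda\chi_{\{v\}}-(y-x)\le\lambda\chi_{\{v\}}$, and $W\subseteq W_j$. By Lemma~\ref{lem:obs}(a), $\Min(W,a)\subseteq R_v$. Thus $Z_v$ is a minimizer over all subsets of $W$.

By induction, the constraints inside $W\setminus\{v\}$ already hold. The update enforces those that contain $v$. If the minimum is negative, then $Z_v$ contains $v$ and becomes tight; otherwise $Z_v$ is empty. Later steps change no coordinate in $W$. This proves correctness.

To compute the regions, split each $T_j$ recursively into halves. For a part $I$, let $R_I=\Min(W_j,\lambda\chi_I)$. By Lemma~\ref{lem:obs}(a), we can find $R_I$ by minimizing inside the region of the parent of $I$. Comparison with the empty set gives $g(R_I)\le\lambda|I|$. By \eqref{eq:layer},
\[
 \vol(R_I)\le\gamma2^j|I|.
\]
The parts at one depth are disjoint, so their regions have total volume at most $\gamma2^j|T_j|\le\gamma p$. There are $O(\log p)$ layers and $O(\log p)$ depths. All minimizations in steps 2 and 6 therefore have total volume $O(\gamma p\log^2p)=\Oh(\rho p)$. The same bound covers the merging.
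\end{IEEEproof}

Repair requires $f-y\ge\lambda/2$, so we cannot start it from an arbitrarily large vector. Algorithm~\ref{alg:fill} meets this requirement by using at most half of $f-x$ in each round. It spreads the increase evenly over the users not yet known to be in a tight set, and this keeps the number of rounds small.

\begin{algorithm}[t]
\small
\caption{Fill$(f,\lambda)$}\label{alg:fill}
$x:=-(U+\lambda)\chi_V$; $\F:=\emptyset$; $S:=V$\;
\While{$S\neq\emptyset$}{
 For $\theta=2,4,8,\dots$, find the minimal minimizer $X_\theta$ of $f-x-\theta\chi_S$, until $S\subseteq X_\theta$\;
 $u_v:=\frac12\max\{\theta\colon v\notin X_\theta\}$ for $v\in S$, and $u_v:=0$ otherwise\;
 $(x,\ZZ):=\mathrm{Repair}(x+u)$\;
 Replace $\F$ by the merged family of $\F\cup\ZZ$\;
 $S:=V\setminus\bigcup\F$\;
}
\Return $\F$\;
\end{algorithm}

\begin{theorem}\label{thm:fill}
For an integer $\lambda$ with $2n\le\lambda\le(pU)^{O(1)}$, Fill returns a partition minimizing $f_\lambda[\cdot]$. It uses $O(\log^2(pU))$ rounds and expected time $\mathcal T$.
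\end{theorem}
\begin{IEEEproof}
We maintain that $x$ is feasible and that all members of $\F$ are tight. This holds initially. Primes will denote values after a round.

\emph{The call to Repair is valid.} Let $h=f-x$, and define
\[
 \psi(Y)=\min\{h(X)\colon Y\subseteq X\subseteq V\},\qquad Y\subseteq S.
\]
This function is nondecreasing and submodular. It is zero on $\emptyset$ and at least $\lambda$ elsewhere. Let $\beta$ be its lexicographically optimal base. The set of users with the least $\beta_v$ has $\beta$-sum at least $\lambda$, so $\beta_v\ge\lambda/n\ge2$ for all $v\in S$.

For $\theta>0$, the minimizers of $\psi(Y)-\theta|Y|$ are exactly the intersections with $S$ of the minimizers of $h-\theta\chi_S$. Therefore $X_\theta\cap S=\{v\colon\beta_v<\theta\}$. It follows that $u$ is integral and
\begin{equation}\label{eq:u}
 \beta_v/4<u_v\le\beta_v/2\qquad(v\in S).
\end{equation}
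Thus $u(X)\le\psi(X\cap S)/2\le h(X)/2$, and $f-x-u\ge\lambda/2$ on nonempty sets.

\emph{Earlier progress is kept.} For nonempty $X$, let $Z_1,\dots,Z_t$ be the members of $\ZZ$ that meet $X$. Put $Z=\bigcup_lZ_l$ and $X^+=X\cup Z$. The $Z_l$ are disjoint and tight for $x'$, and $x$ is feasible. Hence
\begin{align*}
 f(X^+)&\le f(X)+\sum_l\bigl(f(Z_l)-f(X\cap Z_l)\bigr)\\
 &\le f(X)+x'(Z)-x(X\cap Z).
\end{align*}
Since $x'=x+u$ on $X\setminus Z$, this says
\begin{equation}\label{eq:keep}
 h'(X^+)\le h(X)-u(X\setminus Z).
\end{equation}
If $X\in\F$, then $h(X)=\lambda$, so $X^+$ is tight for $x'$. Merging $\F\cup\ZZ$ has the same result as merging these sets $X^+$ with $\ZZ$. So the invariant is preserved. At termination, $\F$ is optimal by Lemma~\ref{lem:obs}(b).

Also, $x'(C)=f_\lambda(C)\ge x(C)$ for $C\in\ZZ$, and $x'\ge x$ outside $\bigcup\ZZ$. Thus $x(V)$ never decreases. Together with $x_v\le U$, this bounds all numbers by $(pU)^{O(1)}$. In particular, $\beta_v\le h(V)\le U+n(U+\lambda)$.

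\emph{There are few rounds.} Suppose that $S'$ is nonempty, and let $\emptyset\ne Y\subseteq S'$. Apply \eqref{eq:keep} to a set $X$ attaining $\psi(Y)$. Since $Y\subseteq X\setminus Z$, we get
\[
 \beta'(Y)+u(Y)\le\psi'(Y)+u(Y)\le\psi(Y).
\]
The vector $(1/\beta_v)_{v\in S}$ is a nonnegative combination of the characteristic vectors of the sets $\{v\colon\beta_v<\theta\}$, and on these sets $\psi$ agrees with $\beta$. Consequently
\[
 \sum_{v\in S'}\frac{\beta'_v+u_v}{\beta_v}\le\sum_{v\in S}\frac{\beta_v}{\beta_v}=|S|.
\]
Define $\Psi=\sum_{v\in S}(1+\ln\beta_v)$. Using $1+\ln t\le t$, $\beta_v\ge2$ and \eqref{eq:u}, we obtain
\[
 \Psi'\le\sum_{v\in S'}\Bigl(\ln\beta_v+\frac{\beta'_v}{\beta_v}\Bigr)\le\Psi-\frac{|S'|}{4}.
\]
With $\ell=1+\ln(U+n(U+\lambda))$ we have $\Psi'\le\ell|S'|$. Hence $\Psi'\le\Psi/(1+1/(4\ell))$. Initially $\Psi\le n\ell$, and $\Psi\ge1$ while $S\ne\emptyset$. So there are $O(\ell\log(n\ell))$ rounds. Each uses $O(\ell)$ minimizations and one call to Repair.
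\end{IEEEproof}

\subsection{The PSP and the Minimum Weighted Sum-rate}

Every critical value of every $W\subseteq V$ has the form
\begin{equation}\label{eq:crit}
 \frac{f[\Pat]-f[\Pat']}{|\Pat|-|\Pat'|},
\end{equation}
where $\Pat$ and $\Pat'$ are the minimizers on its two sides. It lies in $[0,2nU]$ and has denominator less than $n$. Let $q$ be the least power of two with $q\ge2n^2$, and call the odd multiples of $1/q$ \emph{grid points}. No grid point is critical. At most one fraction with denominator less than $n$ lies between consecutive grid points. Fill applies at any positive grid point after $f$ and $\lambda$ are multiplied by $2nq$.

The next lemma uses the familiar method of bisecting a chain by restriction and contraction, as in \cite{Tar}.

\begin{lemma}\label{lem:chain}
Let $\Pat_0\preceq\dots\preceq\Pat_N$ run from the singletons to $\{V\}$, where $N\le(pU)^{O(1)}$. Suppose that, for $0<i<N$, the partition $\Pat_i$ consists of $\Qat_{\lambda_i,Y_i}$ and the singletons outside $Y_i$. Here $\lambda_i$ is a positive grid point and $Y_i$ is a prefix of a fixed ordering, both known from $i$, and the $Y_i$ are nondecreasing. Then all merges in the chain, with their indices and the changes they cause in $f[\Pat_i]$, can be found in expected time $\mathcal T$.
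\end{lemma}
\begin{IEEEproof}
A task is a triple $(a,b,C)$ with $a<b$ and $C\in\Pat_b\setminus\Pat_a$. Its \emph{elements} are the blocks of $\Pat_a$ inside $C$, and its function is $f$ on unions of elements. We drop terms that meet at most one element, since they contribute equally to all partitions. The resulting function is $k$-local, with the same bound $U$, and is hypergraphical if $f$ is. The first task is $(0,N,V)$.

If $b=a+1$, the task is a merge, and its change in cost is found by evaluating its terms. Otherwise let $c=\lfloor(a+b)/2\rfloor$. Every element lies in $Y_c$ or is a singleton outside it. Run Fill with $\lambda_c$ on the elements inside $Y_c$, if there are any. The blocks of $\Pat_c$ in $C\cap Y_c$ are the unique optimum of this problem. Indeed, any other optimum could be substituted into $\Qat_{\lambda_c,Y_c}$, contradicting its uniqueness. We continue with $(c,b,C)$ and with $(a,c,C')$ for the blocks $C'\subseteq C$ of $\Pat_c$, omitting triples with a single element.

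If $t$ elements are divided into groups of sizes $t_1,\dots,t_l$, then $t-1=(l-1)+\sum_j(t_j-1)$. Apply this identity to the elements of the task, and to the elements met by each term. It shows that the sum of all these quantities $t-1$ does not grow from one depth to the next. Each retained count satisfies $t\le2(t-1)$. So the tasks at one depth have total size at most $2p$, and there are $O(\log N)$ depths. Theorem~\ref{thm:fill} gives the bound.
\end{IEEEproof}

\begin{corollary}\label{cor:chain}
Each of the following can be computed in expected time $\mathcal T$:
\begin{enumerate}[(a)]
\item the PSP of $f$;
\item the vector \eqref{eq:greedy}, for a given ordering and a given $\lambda\in[0,2nU]$ with denominator less than $n$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
(a) Take $Y_i=V$, and let $\lambda_i$ run downwards through the positive grid points, starting just above $2nU$. Every partition of the PSP appears in the chain. Formula \eqref{eq:crit}, applied to consecutive distinct partitions, gives the critical values exactly.

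(b) Take $N=n+1$ and $Y_i=V_i$, and let every $\lambda_i$ be the first grid point $\lambda^+$ above $\lambda$. No critical value lies in $(\lambda,\lambda^+]$, so $\Qat_{\lambda^+,V_i}$ is also optimal at $\lambda$. Therefore
$r_{\phi_i}=f_\lambda(\{\phi_i\})+f_\lambda[\Pat_i]-f_\lambda[\Pat_{i-1}]$.
\end{IEEEproof}

\subsection{Complexity}

Corollary~\ref{cor:chain} and the facts in Section~\ref{sec:existing} prove our main result. Randomness is used only to find the layers, and these are checked before use.

\begin{theorem}\label{thm:main}
Let an integer-valued $k$-local function $f$ be given as in \eqref{eq:local}. A randomized algorithm that never errs computes its PSP in expected time
\[
 k^{O(1)}\,p^{1+o(1)}\log^{O(1)}U.
\]
If $f$ is an entropy function, the same time suffices to find $\RACO$ and $\RNCO$ and, in each model, an optimal rate vector of least weighted sum for given positive weights. For hypergraphical $f$, the expected time is $k\,p^{1+o(1)}\log^{O(1)}U$.
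\end{theorem}

When $k=p^{o(1)}$ and $U=p^{O(1)}$, the time is $p^{1+o(1)}$. Solving one full minimization per user takes $np^{1+o(1)}$ time in this range.

\section{Related Problems}\label{sec:related}

\subsection{Secret Capacity}

When all users are active, the secret capacity is $H(V)-\RACO=\lambda^{(1)}$ \cite{CN,MMI}. Theorem~\ref{thm:main} computes it exactly for integer terms. Real entropies can be handled to high accuracy.

\begin{corollary}\label{cor:real}
Let $H$ be a sum as in \eqref{eq:local} with real-valued terms, and suppose that $\lfloor f_e(X)/\eta\rfloor$ can be evaluated in one step for rational $\eta>0$. For rational $0<\epsilon<1$, one can find the secret capacity within $\epsilon$, and an achievable vector of sum-rate at most $\RACO+\epsilon$, in expected time $k^{O(1)}p^{1+o(1)}\log^{O(1)}(U/\epsilon)$.
\end{corollary}
\begin{IEEEproof}
Let $\eta$ be the largest power of two with $\xi:=2\eta kp\le\epsilon/(n+1)$. Put $\tilde f_e(X)=\lfloor f_e(X)/\eta\rfloor-|X|^2$. Rounding changes a second difference by less than $2$, and the quadratic term compensates by $2$. So $\tilde f_e$ is submodular.

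Let $F$ be $\eta$ times the sum of these terms. For every family $\Pat$ of disjoint sets, $0\le H[\Pat]-F[\Pat]\le\xi$. The least critical value $\tilde\lambda$ of $F$ is the minimum of $(F[\Pat]-F(V))/(|\Pat|-1)$ over partitions with $|\Pat|>1$. It is therefore within $\xi$ of $\lambda^{(1)}$.

By Corollary~\ref{cor:chain}, compute $\tilde\lambda$ and the vector \eqref{eq:greedy} for $F$ at $\tilde\lambda$. Its sum is $F(V)-\tilde\lambda\le\RACO+\xi$. For $X\subsetneq V$,
\[
 r(X)\ge F(V)-F(V\setminus X)\ge H(V)-H(V\setminus X)-\xi.
\]
Adding $\xi$ to each coordinate gives the required vector.
\end{IEEEproof}

\subsection{Clustering}

The PSP determines all minimum average cost clusterings \cite{MAC} and the info-clustering hierarchy \cite{InfoC}. Theorem~\ref{thm:main} does not assume that $f$ is monotone or symmetric. It thus gives the dendrogram for any integer clustering cost of the form \eqref{eq:local}. For $k=2$, such a cost is a graph cut function plus a modular function, and we recover the almost-linear bound of \cite{CS} in expectation.

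\subsection{Minimization over Nonempty Sets}

The rooted cut function of a digraph is $2$-local. The regions in Repair extend the almost-linear bound of \cite{FLSW} from this function to all local functions.

\begin{corollary}
For integer-valued $f$ given as in \eqref{eq:local}, a minimizer of $f$ over nonempty sets can be found in expected time $\Oh(k^{O(1)}p)$.
\end{corollary}
\begin{IEEEproof}
One SFM suffices unless $f\ge0$. In that case it is enough to minimize $g(X)=(n+1)f(X)+|X|$, which is at least $1$ on nonempty sets. For $\lambda=2,4,\dots$, run steps 1 and 2 of Repair on $g$.

Let $X$ be an optimal set, and let $v$ be a user of $X$ in the highest layer that meets $X$. If $g(X)<\lambda$, then $v\in R_v$ and $g(R_v)\le g(X)$. If $g(X)\ge\lambda$, all regions are empty, and the hypothesis of Theorem~\ref{thm:layer} holds for $2\lambda$. So we return the best nonempty region at the first $\lambda$ for which one exists.
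\end{IEEEproof}

\section{Unrestricted Sources}\label{sec:lower}

Suppose that an algorithm can access $H$ only as follows. An \emph{SFM call of size $t$} specifies $t$ disjoint nonempty groups of users, a nonempty lattice $\mathcal L$ of unions of these groups, and a vector $a\in\mathbb R^V$. It returns the minimum of $H-a$ on $\mathcal L$ and all minimizers. This includes evaluating $H$, deleting users, fusing users and forcing users into the solution.

The argument below hides one pair of users. It is in the spirit of the quadratic bound on evaluation queries for nontrivial SFM by Graur et al.\ \cite{GPRW}.

\begin{theorem}\label{thm:lower}
Let $n\ge4$. Any algorithm that computes $\RACO$ with probability at least $2/3$ for all finite linear sources on $n$ users, using only SFM calls, needs calls of total size at least $\binom n2/3$ in the worst case. In particular, it needs at least $(n-1)/6$ calls.
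\end{theorem}
\begin{IEEEproof}
Let $\mathsf W_0,\mathsf W_1,\mathsf W_2$ be independent uniform symbols in a field with at least $n$ elements. Put $\mathsf Z_i=(\mathsf W_0,\mathsf W_1+t_i\mathsf W_2)$. For distinct $t_i$, the entropy is $H_0(X)=1+\min\{|X|,2\}$ on nonempty sets, and \eqref{eq:raco} gives $\RACO=n/(n-1)$.

If exactly one pair $P$ of users has equal $t_i$, the entropy $H_P$ differs from $H_0$ only in that $H_P(P)=2$. The partition into $P$ and singletons then gives $\RACO\ge(n-1)/(n-2)>n/(n-1)$.

Fix a call of size $t$, and let $b$ be its minimum under $H_0$. It can distinguish $H_P$ from $H_0$ only if $P\in\mathcal L$ and $(H_0-a)(P)\le b+1$. Two such pairs $P,P'$ cannot be disjoint. Otherwise $\emptyset$ and $P\cup P'$ lie in $\mathcal L$, and
\begin{align*}
 2b+2&\ge6-a(P\cup P')\\
 &=3+(H_0-a)(\emptyset)+(H_0-a)(P\cup P')\ge2b+3.
\end{align*}
So either the only such pair is itself a group, or these pairs form a star or a triangle on the singleton groups. There are at most $t$ of them.

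Fix the random bits of an algorithm whose calls have total size at most $\Sigma$. Its run on $H_0$ coincides with its run on $H_P$ for all but $\Sigma$ pairs $P$. Success probability $2/3$ requires the two runs to differ with probability at least $1/3$ for each $P$. Averaging over $P$ gives $\Sigma\ge\binom n2/3$.
\end{IEEEproof}

\section{Conclusion}

For a given sum of small integer submodular terms, the PSP and the minimum sum-rate cost almost the same as one SFM. The saving comes from choosing the order of the users and confining each minimization to a small region. It remains open here whether the same time bound can be achieved deterministically, and whether the factor $k$ can be removed for uncoded packets. The hard sources in Theorem~\ref{thm:lower} use coding and do not settle the second question.

\appendices

\section{Proof of Lemma~\ref{lem:flow}}\label{app:flow}

Consider an integer function $G=a+\sum_eG_e$, where $a$ is a vector and each $G_e$ is a positive multiple of $f_e$. We write $G_e(X)$ for $G_e(X\cap V_e)$. Maintain an integer base $b_e$ of each term. This means that $h_e=G_e-b_e$ is nonnegative and vanishes on $\emptyset$ and $V_e$. The greedy algorithm supplies initial bases. Put $z=a+\sum_eb_e$, with positive and negative parts $z^+,z^-\ge0$. Then
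\begin{equation}\label{eq:split}
 G(X)=z(X)+\sum_eh_e(X)\ge-z^-(V).
\end{equation}

For distinct $u,v\in V_e$, let $\kappa^e_{uv}$ be the least value of $h_e$ on a set that contains $v$ and not $u$. Let $X_{uv}$ attain it. These numbers are found by polynomial-time SFM on at most $k$ elements \cite{IFF}. For $X\subseteq V_e$,
\begin{equation}\label{eq:kappa}
 h_e(X)\le\sum_{u\in V_e\setminus X}\sum_{v\in X}\kappa^e_{uv}\le k^2h_e(X).
\end{equation}
This is trivial for $X\in\{\emptyset,V_e\}$. Otherwise the right inequality holds term by term. The left one follows from $X=\bigcup_{v\in X}\bigcap_{u\in V_e\setminus X}X_{uv}$, because a nonnegative submodular function is subadditive under both union and intersection.

Form a network with arcs $s\to v$ of capacity $z^+_v$, arcs $v\to t$ of capacity $z^-_v$, and arcs $u\to v$ of capacity $\lfloor\kappa^e_{uv}/k^2\rfloor$. There are at most $m:=kp$ arcs of the last kind. Let $\varphi$ be the maximum flow value, and let $X$ be the set of users on the sink side of a minimum cut. By \eqref{eq:split} and \eqref{eq:kappa},
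\begin{equation}\label{eq:cut}
 G(X)+z^-(V)\le k^2(\varphi+m).
\end{equation}

If $\varphi>m$, move one unit of $b_e$ from $u$ to $v$ for each unit of flow on the corresponding arc. By \eqref{eq:kappa}, each $b_e$ remains a base. The nonnegative integer $\min G+z^-(V)$ drops by $\varphi$. By \eqref{eq:cut}, this is at least a fraction $1/(2k^2)$ of it. After $O(k^2\log(pU))$ repetitions we therefore have $\varphi\le m$, and then
\begin{equation}\label{eq:stop}
 G(X)+z^-(V)<Q:=2k^2m+1.
\end{equation}

For (a), restrict the instance to $W$, so that its size is $\vol(W)$, and take $G(X)=Q((n+1)g(X)+|X|)$. All values of $G$ are multiples of $Q$. By \eqref{eq:split} and \eqref{eq:stop}, $X$ minimizes $G$. So it is the minimal minimizer of $g$.

For (b), take $G=Qg$. Then \eqref{eq:stop} gives $z^-(V)<Q$. Let $D$ have arcs $s\to v$ of capacity $z_v^+/Q$ and arcs $u\to v$ of capacity $\kappa^e_{uv}/Q$. For nonempty $Y$, \eqref{eq:split} and \eqref{eq:kappa} give
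\[
 g(Y)\le d_D(Y)\le k^2(g(Y)+1)\le2k^2g(Y).
\]

Now let $f$ be hypergraphical, and put $a=-y$. Use arcs $s\to e$ of capacity $c_e$, uncapacitated arcs $e\to v$ for $v\in V_e$, and arcs $s\to v$ and $v\to t$ of capacities $a_v^+$ and $a_v^-$. The cheapest cut whose sink side contains exactly the users $X$ has capacity $g(X)+a^-(V)$. One maximum flow, on the instance restricted to $W$, thus proves (a).

If $g\ge0$, a maximum flow saturates all arcs into $t$. Let $b_e(v)$ be the flow on $e\to v$, and assign any unused part of $c_e$ to one user of $V_e$. Then $z\ge0$, and $h_e(X)=b_e(V_e\setminus X)$ whenever $X$ meets $V_e$. Give $s\to v$ capacity $z_v$, and give $u\to v$ capacity $b_e(u)$ for distinct $u,v\in V_e$. Term $e$ contributes $|X\cap V_e|\,h_e(X)$ to $d_D(X)$. This proves (b) with $\rho=k$. \hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:dag}}\label{app:dag}

A \emph{demand} assigns a number $\Delta(u,v)\ge0$ to each ordered pair of vertices. Its total at $v$ is $\sum_u(\Delta(u,v)+\Delta(v,u))$. We use the following decomposition of Fleischmann, Li and Li \cite{FLL}, in the form stated in \cite[Theorem~3.2]{JLSW}.

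\begin{theorem}\label{thm:exp}
Let $G$ be a digraph with $N$ vertices, $M$ arcs and positive integer capacities $c$ bounded by $C$, and let $F$ be a set of arcs. In time $M^{1+o(1)}\log^3(NC)$, one can find with high probability an arc set $B$ with $c(B)\le c(F)/2$ and the following property. Suppose that a demand joins only vertices in the same strong component of $G-B$, and that its total at each vertex is at most the capacity of the incident arcs of $F$. Then it can be routed in $G$ with congestion $O(\log N\log^3(NC))$.
\end{theorem}

For bounded $n$, a star of unit arcs from $s$ proves the lemma. So assume that $n$ is large.

\emph{Rounding.} Merge parallel arcs of $D$, leaving at most $n^2$ arcs. Replace each capacity $c$ by $\min\{n^2,\lfloor2n^2c/\mu\rfloor\}$, and delete arcs of capacity zero. The resulting digraph $G$ satisfies
\begin{equation}\label{eq:round}
 n^2\le d_G(X)\le2n^2d_D(X)/\mu\qquad(\emptyset\ne X\subseteq V).
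\end{equation}

\emph{A hierarchy with few levels.} Let $\tau=2^{\lceil\sqrt{\log_2n}\rceil}$, and let $F_1$ contain all arcs. Given $F_j\ne\emptyset$, form $G'$ by multiplying all capacities of $G$ by $\tau$. For each arc of $F_j$, also add a parallel path of two arcs with its original capacity. Apply Theorem~\ref{thm:exp} to $G'$, taking the second arcs of these paths as $F$. Let $F_{j+1}$ consist of the arcs of $G$ whose scaled copies lie in $B$.

Then $c(F_{j+1})\le c(F_j)/(2\tau)$. Since $c(F_1)\le n^4$, we reach $F_{L+1}=\emptyset$ with $L=O(\sqrt{\log n})$. We abort if the capacity bound fails in some call. All calls succeed with probability at least $1/2$, and we assume this from now on.

The \emph{level} of an arc is the largest $j$ for which it lies in $F_j$. For $0\le j\le L$, let $\mathcal C_j$ be the partition into strong components formed by the arcs of level at most $j$. So $\mathcal C_0$ consists of singletons. Let $c_j(v)$ be the capacity of the level-$j$ arcs entering $v$.

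Every member of $\mathcal C_j$, $j\ge1$, lies in a strong component of the corresponding $G'-B$. A routing in $G'$ gives one in $G$ with at most $\tau+1$ times the congestion. Hence there is $\eta=O(\tau\log^4n)$, with $\eta\ge1$, for which the following holds. If a demand joins only vertices in the same member of $\mathcal C_j$ and has total at most $c_j(v)$ at each $v$, then
\begin{equation}\label{eq:exp}
 \sum_{u\notin X}\sum_{v\in X}\Delta(u,v)\le\eta\,d_G(X)\qquad(X\subseteq V).
\end{equation}

Order the vertices as in \cite{BBLST}. Sort $\mathcal C_L$ topologically, with $s$ first. Inside each member of $\mathcal C_j$, sort the members of $\mathcal C_{j-1}$ topologically with respect to the arcs of level less than $j$. Every component is then an interval. Moreover, an arc that enters $K\in\mathcal C_i$ from a later vertex has level greater than $i$. To see this, note that its ends first share a component in some $\mathcal C_j$ with $j>i$, and that the sorting inside this component forces its level to be at least $j$.

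\emph{The acyclic digraph.} Put $\delta=\lfloor n^2/(L+1)\rfloor$. For every user $v$, we construct a nonnegative integer vector $\sigma_v$ of sum $\delta$, supported on vertices before $v$. The digraph $A$ has an arc $u\to v$ of capacity $\sigma_v(u)$. It is therefore acyclic, with $d_A(\{v\})=\delta$.

The construction has stages $i=0,\dots,L$. Initially all users are assigned to stage $0$. Let $v$ be assigned to stage $i$, and let $K\in\mathcal C_i$ contain it. Compute an integral flow of value $n^2$ from the complement of $K$ to $v$, using only arcs with heads in $K$. It exists by \eqref{eq:round}.

An arc entering $K$ has \emph{class} $0$ if its tail precedes $K$. Otherwise its class is its level, which exceeds $i$. One of the at most $L+1$ classes carries at least $\delta$ units of the flow. Choose $\delta$ of these units, and give $v$ this class. If the class is $0$, let $\sigma_v$ count the chosen units by the tails of their entering arcs; then $v$ is finished. Otherwise let $\nu_v$ count them by the heads of those arcs. For class $j>0$, the vector $\nu_v$ is supported on $K$ and satisfies $\nu_v\le c_j$.

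To end stage $i$, do the following for each $j>i$ and each $C\in\mathcal C_j$. List in order the components $K_1,\dots,K_t\in\mathcal C_i$ inside $C$ that contain a stage-$i$ user of class $j$. Choose one such user $v_l$ in each $K_l$. Every such user $v$ in $K_{l+1}$ is finished by setting $\sigma_v$ equal to the current $\nu_{v_l}$. This vector is supported on $K_l$, which precedes $v$. The users of class $j$ in $K_1$ are reassigned to stage $j$.

Only class $0$ occurs at stage $L$, so every user is eventually finished. Each member of $\mathcal C_j$ receives users from at most one component at each earlier stage. By induction, at most $2^j$ of its users are assigned to stage $j$. Thus the flow networks, and the list of arcs of $A$, have total size $2^{O(L)}m$. With the hierarchy, this gives time $\Oh(m)$.

\emph{The cut bound.} Fix $X\subseteq V$, and let $\bar X$ be its complement in $V\cup\{s\}$. We must bound $d_A(X)=\sum_{v\in X}\sigma_v(\bar X)$. Let $d(X;K)$ be the capacity of the arcs of $G$ that enter $X$ and have their head in $K$.

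Suppose that $v\in X$ is finished at stage $i$ in component $K$, and decompose its flow into paths. Any path that visits $\bar X$ must later enter $X$. For class $0$, this gives $\sigma_v(\bar X)\le d(X;K)$. For class $j>0$, it gives $\nu_v(\bar X)\le d(X;K)$. Since $\sigma_v$ and $\nu_v$ both have sum $\delta$, in the latter case
\begin{equation}\label{eq:two}
 \sigma_v(\bar X)\le d(X;K)+\sigma_v(\bar X)\nu_v(X)/\delta.
\end{equation}
Over all users finished at stage $i$, the terms $d(X;K)$ add up to at most $2^id_G(X)$.

For the last terms in \eqref{eq:two}, fix $i<j$ and set
\[
 \Delta(u,u')=\sum_v\sigma_v(u)\nu_v(u')/\delta,
\]
where $v$ ranges over the users finished at stage $i$ with class $j$. This demand stays within members of $\mathcal C_j$. At a vertex $u$, at most $2^i$ of the vectors $\nu_v$ are nonzero, since these users lie in the component of $u$. At most $2^i$ of the vectors $\sigma_v$ are nonzero, since these users lie in the next listed component. Each entry is at most $c_j(u)$. So \eqref{eq:exp} applies to $\Delta/2^{i+1}$, and the terms in question add up to at most $2^{i+1}\eta\,d_G(X)$.

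Summing over $i$ and $j$ gives $d_A(X)\le2^{L+3}\eta\,d_G(X)$. By \eqref{eq:round} and $\delta\ge n^2/(2(L+1))$,
\[
 \frac{d_A(X)}{\delta}\le2^{L+5}(L+1)\eta\,\frac{d_D(X)}{\mu}.
\]
The coefficient is $2^{O(\sqrt{\log n})}$, as required. \hfill\IEEEQED

\end{document}
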